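# A short proof of the Bernstein–von Mises theorem for expectation-propagation with empirical likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian empirical likelihood replaces a parametric model by moment conditions, at the price of a posterior that is hard to compute. Ng, Yu and Bondell (2025) approximate this posterior by expectation-propagation, and their main theorem says that the approximation is asymptotically exact in total variation. This paper gives a short, self-contained proof. It rests on two facts: moment matching is Lipschitz near a Gaussian, and the sites' departures from Gaussian form have a vanishing sum. The proof needs two local derivatives instead of four global ones, and no condition on the posterior support. It gives the conclusion after one cycle, uniformly over all later cycles. The original proof uses a lower bound on the initial precision that is missing from the original statement. We make this bound explicit and show that the statement is false without it.

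## 1 Introduction

Let $z_1,\dots,z_n$ be i.i.d. observations, and suppose that a parameter $\theta^\star\in\Theta\subset\mathbb R^p$ is identified by $\mathbb E\,h(z,\theta^\star)=0$, where $h$ takes values in $\mathbb R^K$. Bayesian empirical likelihood (Lazar, 2003) multiplies a prior by the empirical likelihood of Owen (1988) to obtain a posterior $p_{\rm EL}$. Asymptotic normality of this posterior is known under various conditions (Zhong and Ghosh, 2016; Sueishi, 2024; Yu and Bondell, 2024). Computing it is harder, because its support depends on the data and need not be convex.

Ng, Yu and Bondell (2025), henceforth NYB, apply expectation-propagation (EP; Minka, 2001) to $p_{\rm EL}$ and call the method EPEL. Their main result, Theorem 4, states that after two or more cycles the EPEL Gaussian is within $o_p(1)$ of $p_{\rm EL}$ in total variation.

Their proof is the only one we know of, and it adapts the analysis of Dehaene and Barthelmé (2018). It first argues that the posterior support eventually covers $\Theta$, in order to bound four derivatives of every site globally. It then uses the Brascamp–Lieb inequality and matrix expansions to compare an EP cycle with a Newton step, and follows a coupled error recursion through two cycles. A separate local asymptotic normality argument handles the posterior.

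### 1.1 Contribution

We write each site as a Gaussian factor times a remainder, and show that the remainders' distances from the constant $1$ sum to $o_p(1)$. EP recovers a Gaussian factor exactly, whatever the cavity. Since moment matching is locally Lipschitz, the total error after any cycle is at most a constant times that sum. Away from $\theta^\star$, this argument uses only that an empirical likelihood weight lies in $[0,1]$. The support analysis, the higher derivatives, the Brascamp–Lieb inequality and the Newton recursion are all unnecessary. We also prove the required facts about $p_{\rm EL}$ directly, so no result on EP or empirical likelihood is assumed.

Several ingredients have precedents. That a site update approaches the Taylor expansion of the log-site is due to Dehaene and Barthelmé (2018), whose appendix also treats a single bounded, locally smooth site. Exactness on Gaussian factors is well known; see Gehre and Jin (2014, Proposition 2.1). Carrillo et al. (2024) combine Gaussian exactness with stability in a weighted norm to study the ensemble Kalman filter. We localize the Lagrange multiplier in the manner of Owen (1990) and Qin and Lawless (1994), and our tail bound uses a trial multiplier as in Newey and Smith (2004).

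One qualification concerns the statement itself. NYB's proof uses that the initial precision is of order $n$ in every direction. Their stated initialization implies this for some models, including all those with $p=1$, but not in general. We state the condition explicitly, and Proposition 1 shows that the theorem fails without it.

Section 2 recalls the two constructions, Section 3 states the results, and Section 4 discusses their scope. The complete proof is in Supplementary Material, Section A, and the counterexample is in Section B.

## 2 Background

### 2.1 Bayesian empirical likelihood

Write $h_i=h(z_i,\theta)$. The empirical likelihood $\mathrm{EL}(\theta)$ is the maximum of $\prod_{i=1}^n w_i$ over probability vectors satisfying $\sum_i w_ih_i=0$. When it is positive, the maximizing weights are unique and are denoted $w_i(\theta)$. Otherwise, and outside $\Theta$, we set $\mathrm{EL}(\theta)=w_i(\theta)=0$. With $w_0=\pi$ the prior density,
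$$p_{\rm EL}(\theta)\propto\prod_{i=0}^n w_i(\theta).$$

Feasible weights satisfy $\sum_i w_i(1+\lambda^\top h_i)=1$ for every $\lambda$. If all $1+\lambda^\top h_i$ are positive, the arithmetic–geometric mean inequality therefore gives
$$-\log\{n^n\mathrm{EL}(\theta)\}\ \ge\ \sum_{i=1}^n\log(1+\lambda^\top h_i).\tag{1}$$
If also $\sum_i h_i/(1+\lambda^\top h_i)=0$, the numbers $\{n(1+\lambda^\top h_i)\}^{-1}$ are feasible and attain this bound. They are then the weights $w_i(\theta)$.

### 2.2 Expectation-propagation

For a vector $b$ and a symmetric matrix $P$, put
$$\eta=(b,P),\qquad \|\eta\|=\|b\|+\|P\|,\qquad g_\eta(u)=\exp\big(b^\top u-\tfrac12u^\top Pu\big).$$
If $f$ is proportional to a density with mean $\mu$ and covariance $\Sigma$, let $\Pi(f)=(\Sigma^{-1}\mu,\Sigma^{-1})$. Thus $\Pi(g_\eta)=\eta$ whenever $P\succ0$.

EPEL keeps a parameter $\eta_i^t$ for each site $w_i$ and outputs the Gaussian with parameter $\eta^t=\sum_{i=0}^n\eta_i^t$. The $i$-th cavity has parameter $\eta^t-\eta_i^t$. A cycle updates all sites in parallel:
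$$\eta_i^{t+1}=\eta_i^t+\alpha\big\{\Pi\big(g_{\eta^t-\eta_i^t}\,w_i\big)-\eta^t\big\}.\tag{2}$$
NYB's theory concerns exact moments and $\alpha=1$. We allow any fixed damping factor $\alpha\in(0,1]$.

In the coordinate $\theta$, we denote the site parameters by $(r_i^t,Q_i^t)$ and their sum by $(r^t,Q^t)$. An affine change of variable acts linearly on these parameters and commutes with moment matching. Hence (2) has the same form in every affine coordinate system.

## 3 Asymptotic behaviour of EPEL

We first control the sites near $\theta^\star$ (Theorem 1) and deduce that they are jointly close to Gaussian factors (Theorem 2). This determines all the EP iterates (Theorem 3) and gives the main result (Theorem 4).

### 3.1 Notations and assumptions

Let $\phi_i=-\log w_i$ and $\psi=\sum_{i=0}^n\phi_i$. Primes denote derivatives in $\theta$, and $\|\cdot\|$ is the Euclidean norm of a vector, matrix or tensor. "With high probability" (w.h.p.) means with probability tending to one. Positive constants $c,C$ may change between occurrences, but never depend on $n$, $i$, $t$ or the data. We assume the following throughout.

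- **(A)** $\Theta$ is bounded, $\theta^\star$ is an interior point, and $\mathbb E\,h(z,\theta^\star)=0$.
- **(B)** On a ball $\{\|\theta-\theta^\star\|\le2a\}\subset\Theta$, each $h(z,\cdot)$ is $C^2$, with $\|h\|^3\le G(z)$ and $\|h''\|\le G(z)$ for an integrable $G\ge1$.
- **(C)** The prior density $\pi$ is bounded, and is positive and $C^2$ on this ball.
- **(D)** $S=\mathbb E\,h(z,\theta^\star)h(z,\theta^\star)^\top$ is positive definite, and $D=\mathbb E\,h'(z,\theta^\star)$ has rank $p$.
- **(E)** For every $a_0>0$ there is $\nu>0$ such that, w.h.p., $\mathrm{EL}(\theta)\le e^{-n\nu}\mathrm{EL}(\theta^\star)$ for all $\|\theta-\theta^\star\|\ge a_0$.

Put $V=D^\top S^{-1}D\succ0$.

In NYB's numbering, (A) comes from (I), (B) from (III) and (VII), (C) from (IV), (D) from (V) and (VIII), and (E) from (VI). Their proof also uses boundedness of the prior, which follows from (IV) because they take $\Theta$ to be compact. Their support condition (II) is not needed here.

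### 3.2 Local smoothness of the sites

Let $B_n=\{\theta:\|\theta-\theta^\star\|<n^{-2/5}\}$.

**Theorem 1.** *W.h.p., every $\phi_i$, $0\le i\le n$, is $C^2$ on $B_n$, and on this ball*
$$w_i\ge 1/(2n),\qquad\|\phi_i'\|\le Cn^{1/3},\qquad\|\phi_i''\|\le Cn^{2/3}.\tag{3}$$
*With $\delta_i=n^{-1}\sup_{\theta,\vartheta\in B_n}\|\phi_i''(\theta)-\phi_i''(\vartheta)\|$, we also have*
$$\sum_{i=0}^n\delta_i=o_p(1),\qquad\sup_{B_n}\|n^{-1}\psi''-V\|=o_p(1),\qquad\log\{n^n\mathrm{EL}(\theta^\star)\}=O_p(1).\tag{4}$$

**Sketch of the Proof.** All derivatives that occur are bounded by $CG$. The implicit function theorem and dominated convergence then give the result. See Section A.1.

Inequality (1) supplies a global bound on the posterior, proved in Section A.2.

**Lemma 1.** *There is $W_n=O_p(1)$ such that, w.h.p.,*
$$\psi(\theta)-\psi(\theta^\star)\ge c\sqrt n\,\|\theta-\theta^\star\|-W_n\quad\text{for all }\theta.\tag{5}$$
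*Consequently, w.h.p. the posterior mode $\hat\theta=\arg\min\psi$ exists and satisfies $\psi'(\hat\theta)=0$. Moreover $\hat\theta-\theta^\star=O_p(n^{-1/2})$.*

### 3.3 Asymptotic equivalence to Gaussian sites

From now on we run EP in the coordinate $u=\sqrt n(\theta-\hat\theta)$, so that
$$\eta_i^t=\big(n^{-1/2}(r_i^t-Q_i^t\hat\theta),\ n^{-1}Q_i^t\big).$$
Define the Taylor parameter $\tau_i$ and the remainder $R_i\ge0$ of site $i$ by
$$\tau_i=\big(-n^{-1/2}\phi_i'(\hat\theta),\ n^{-1}\phi_i''(\hat\theta)\big),\qquad w_i(\hat\theta+u/\sqrt n)=w_i(\hat\theta)\,g_{\tau_i}(u)\,R_i(u).$$
Theorem 1 and Lemma 1 give
$$\max_i\|\tau_i\|=O_p(n^{-1/6}),\qquad\tau:=\sum_{i=0}^n\tau_i=(0,V)+o_p(1).\tag{6}$$

**Theorem 2.** *Fix $\kappa>0$, and let $\epsilon_i=\sup_{u\in\mathbb R^p}e^{-\kappa\|u\|^2}|R_i(u)-1|$. Then $\sum_{i=0}^n\epsilon_i=o_p(1)$.*

**Sketch of the Proof.** Use Taylor's theorem for $\|u\|\le\log n$, and boundedness of the sites elsewhere. See Section A.3.

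*Remarks.* A site may vanish or be discontinuous where $\|u\|>\log n$. This is why the shape of the posterior support plays no role.

### 3.4 Convergence of EPEL

Call an initialization *admissible* if $\max_i\|\eta_i^0\|=o_p(1)$, $\eta^0=O_p(1)$, and
$$Q^0\succ0\ \text{ w.h.p.},\qquad\|(Q^0)^{-1}\|=O_p(n^{-1}).\tag{7}$$
In words, the starting Gaussian has the location and scale of the posterior up to constants, and each single site contributes little to it.

**Theorem 3.** *For an admissible initialization, w.h.p. all updates (2) are well defined, and*
$$\sup_{t\ge1}\ \sum_{i=0}^n\big\|\eta_i^t-\tau_i-(1-\alpha)^t(\eta_i^0-\tau_i)\big\|=o_p(1).$$

**Sketch of the Proof.** If $R_i$ were $1$, an undamped update would return $\tau_i$ exactly. The actual remainder changes the answer by at most $C\epsilon_i$, and these changes are summable by Theorem 2. See Section A.4.

### 3.5 EPEL Bernstein–von Mises theorem

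NYB consider initializations for which equality holds in both parts of
$$n\max_i\|Q_i^0\hat\theta-\phi_i'(\hat\theta)-r_i^0\|\le\sqrt n,\qquad n\max_i\|\phi_i''(\hat\theta)-Q_i^0\|\le\tfrac12\|\psi''(\hat\theta)\|.\tag{8}$$

**Theorem 4.** *Suppose that the initialization satisfies (7) and (8), or more generally that it is admissible. Then, for $\alpha=1$,*
$$\sup_{t\ge1}\ d_{\rm TV}\Big(\mathcal N\big((Q^t)^{-1}r^t,(Q^t)^{-1}\big),\ p_{\rm EL}\Big)=o_p(1).$$
*For $\alpha<1$, the same holds with the supremum over $t\ge t_n$, for any $t_n\to\infty$. The prior site may be included in or omitted from the output $(r^t,Q^t)$. If the smallest eigenvalue of $V$ exceeds $\frac12\|V\|$, as it always does when $p=1$, then (7) follows from (8).*

**Sketch of the Proof.** In the coordinate $u$, both distributions approach $\mathcal N(0,V^{-1})$. For EPEL this follows from Theorem 3, and for the posterior from (4) and (5). See Section A.5.

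*Remarks.* NYB's experiments start by dividing the Laplace approximation equally among the sites, so that $\eta_i^0=\tau/(n+1)$. This need not satisfy (8), but it is admissible by (6).

Condition (7) enters NYB's proof in their Section C.4. There the reciprocal of the smallest eigenvalue of $Q^0$ is bounded by
$$\big\|\{\psi''(\hat\theta)-\tfrac12\|\psi''(\hat\theta)\|I\}^{-1}\big\|=O_p(n^{-1}).$$
That step requires the matrix in braces to be positive definite on the scale $n$, which is the case covered by the last sentence of Theorem 4. The next result shows that (7) cannot be dropped in general, and that the threshold $\frac12$ in that sentence is sharp.

**Proposition 1.** *For every $\omega>2$ there is a model with $p=K=2$ satisfying NYB's conditions (I)–(VIII), in which $V$ has smallest eigenvalue $1$ and $\|V\|=\omega$, together with an initialization having these properties:*

1. *W.h.p., equality holds in both parts of (8), and $Q^0$ and all initial cavity precisions are positive definite.*
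2. *For $\alpha=1$ and every fixed $t\ge1$, the total variation distance in Theorem 4 tends to $1$ in probability.*

## 4 Discussion

The EP part of the proof uses empirical likelihood only through (6) and Theorem 2. It therefore applies to any factorized target with these two properties, even when each site depends on the whole sample.

Control of the sites in sum is also what the problem permits. For a standard normal sample with $h(z,\theta)=z-\theta$, Section A.1 shows that $\phi_i''$ is close on average to $2-z_i^2$. No constant can then bound all the site Hessians.

Like NYB's main theorem, ours concerns fixed dimension and exact moments, and gives no rate. We do not recover the $O_p(n^{-1/2})$ distance between EPEL and the Laplace approximation that NYB state as an intermediate step.

---

# Supplementary Material

## A Asymptotics of EPEL

Integrability of $G$ gives $n\,\mathbb P(G>n)\to0$. We may therefore work on the event $\max_{i\le n}G(z_i)\le n$, with $n$ large.

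### A.1 Local smoothness of the sites

*Proof of Theorem 1.* By (C), the prior site satisfies (3) and contributes $O(1/n)$ to the first two quantities in (4). It remains to treat $i\ge1$.

**Step 1: domination.** Put $H=G^{1/3}\ge1$. For $\theta\in B_n$ and a unit vector $v$, Taylor's theorem with step $s=a/H$ gives
$$\|h'v\|\le 2H/s+sH^3/2\le CH^2.$$
(This is Landau's interpolation argument.) So $h$, $h'$ and $h''$ are bounded by $H$, $CH^2$ and $H^3$ respectively.

Regard $\xi=(\theta,\lambda)$ as a free variable in $U_n=B_n\times\{\|\lambda\|\le\frac12n^{-1/3}\}$. Write $\xi^\star=(\theta^\star,0)$, let $\nabla$ denote differentiation in $\xi$, and define
$$\gamma=\lambda^\top h(z,\theta),\qquad\ell(z,\xi)=\log(1+\gamma),\qquad m(z,\xi)=\partial_\lambda\ell=\frac{h}{1+\gamma}.$$
If $G(z)\le n$, then $\|\lambda\|H\le\frac12$ on $U_n$, and so $|\gamma|\le\frac12$. The blocks of $\nabla\gamma$ are $\lambda^\top h'$ and $h$. The nonzero blocks of $\nabla^2\gamma$ are $\lambda^\top h''$, $h'$ and its transpose. Hence $\|\nabla^k\gamma\|\le CH^k$, and the chain and product rules give
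$$\|\nabla^k\ell\|\le CH^k,\qquad\|\nabla^km\|\le CH^{k+1}\qquad(k=1,2).\tag{9}$$

Let $F$ be any of these four derivatives. The function
$$\mathbf 1\{G(z)\le n\}\sup_{\xi\in U_n}\|F(z,\xi)-F(z,\xi^\star)\|$$
is at most $CG(z)$, and it tends to zero for each $z$ by continuity. Dominated convergence and Markov's inequality yield
$$\frac1n\sum_{i=1}^n\sup_{\xi\in U_n}\|F(z_i,\xi)-F(z_i,\xi^\star)\|=o_p(1).\tag{10}$$

**Step 2: the multiplier.** Let $M(\xi)=n^{-1}\sum_im(z_i,\xi)$. By (10) and the law of large numbers, $\nabla M$ and $\nabla^2M$ converge in probability to constants, uniformly on $U_n$. In particular, $\partial_\lambda M\to-S$ and $\partial_\theta M\to D$.

Since $M(\theta^\star,0)$ is an average of centred, square-integrable vectors, it is $O_p(n^{-1/2})$. Hence $\sup_{B_n}\|M(\theta,0)\|=O_p(n^{-2/5})$. Also, w.h.p. $\partial_\lambda M\preceq-cI$ on $U_n$, so that
$$\lambda^\top M(\theta,\lambda)\le\|\lambda\|\,\|M(\theta,0)\|-c\|\lambda\|^2.$$
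W.h.p. this is negative for all $\theta\in B_n$ and $\|\lambda\|=\frac12n^{-1/3}$. The strictly concave function $\lambda\mapsto\sum_i\ell(z_i,\theta,\lambda)$ therefore has a unique maximizer $\lambda(\theta)$ in the interior of the $\lambda$-ball. It satisfies
$$M(\theta,\lambda(\theta))=0,\qquad\|\lambda(\theta)\|\le\|M(\theta,0)\|/c,$$
and it is $C^2$ by the implicit function theorem.

Put $\xi(\theta)=(\theta,\lambda(\theta))$. By Section 2.1, $\phi_i(\theta)=\log n+\ell(z_i,\xi(\theta))$ on $B_n$. Thus $w_i\ge1/(2n)$ there, and
$$0\le-\log\{n^n\mathrm{EL}(\theta^\star)\}\le n\lambda(\theta^\star)^\top M(\theta^\star,0)=O_p(1).$$

**Step 3: the Hessians.** Differentiating $M(\xi(\theta))=0$ gives
$$\lambda'=-(\partial_\lambda M)^{-1}\partial_\theta M,\qquad\lambda''=-(\partial_\lambda M)^{-1}\nabla^2M[\xi',\xi'].$$
So, uniformly on $B_n$ and in probability, $\lambda'\to\Lambda:=S^{-1}D$ and each component Hessian $\lambda_k''$ tends to a constant matrix $\Gamma_k$. Next,
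$$\phi_i'=\xi'^\top\nabla\ell(z_i,\xi),\qquad\phi_i''=\xi'^\top\nabla^2\ell(z_i,\xi)\,\xi'+\sum_{k=1}^K\partial_{\lambda_k}\ell(z_i,\xi)\,\lambda_k''.$$
With (9) and $H(z_i)\le n^{1/3}$, this proves (3). With (9) and (10), it gives
$$\frac1n\sum_{i=1}^n\sup_{B_n}\|\phi_i''-A(z_i)\|=o_p(1),\tag{11}$$
where, evaluating $h$ and $h'$ at $(z,\theta^\star)$ and writing $h^{[k]}$ for the components of $h$,
$$A(z)=\Lambda^\top h'+h'^\top\Lambda-\Lambda^\top hh^\top\Lambda+\sum_kh^{[k]}\Gamma_k.$$
This matrix is integrable, and $\mathbb EA=V+V-V+0=V$. The first two claims in (4) now follow from (11), by the triangle inequality and the law of large numbers. ∎

### A.2 Tail of the posterior

*Proof of Lemma 1.* Let $\bar h(\theta)$ and $\bar G$ be the sample means of $h(z_i,\theta)$ and $G(z_i)$. For $\|\theta-\theta^\star\|\le a$, choose $\lambda$ of length $n^{-1/2}$ with $\lambda^\top\bar h(\theta)=n^{-1/2}\|\bar h(\theta)\|$. Then $|\lambda^\top h_i|\le n^{-1/6}\le\frac12$. Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, inequality (1) gives
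$$-\log\{n^n\mathrm{EL}(\theta)\}\ge\sqrt n\,\|\bar h(\theta)\|-\bar G.$$
By Taylor's theorem,
$$\|\bar h(\theta)\|\ge\|\bar h'(\theta^\star)(\theta-\theta^\star)\|-\tfrac12\bar G\|\theta-\theta^\star\|^2-\|\bar h(\theta^\star)\|.$$
Here $\bar h'(\theta^\star)\to D$, which has rank $p$, while $\bar G\to\mathbb EG$ and $\bar h(\theta^\star)=O_p(n^{-1/2})$. Using the last claim in (4), we conclude that for a small fixed $a_0>0$, w.h.p.,
$$\log\mathrm{EL}(\theta^\star)-\log\mathrm{EL}(\theta)\ge c\sqrt n\,\|\theta-\theta^\star\|-O_p(1)$$
uniformly on $\|\theta-\theta^\star\|\le a_0$.

On the rest of $\Theta$, the left side is w.h.p. at least $n\nu$ by (E). As $\Theta$ is bounded, the inequality holds there too. Outside $\Theta$ the left side is infinite. Adding $\log\{\pi(\theta^\star)/\pi(\theta)\}\ge-C$ proves (5).

By (5), the set $\{\psi\le\psi(\theta^\star)\}$ lies in a closed ball about $\theta^\star$ of radius $O_p(n^{-1/2})$. W.h.p. this ball lies in the open set $B_n$, where $\psi$ is $C^2$ and, by (4), strictly convex. The claims about $\hat\theta$ follow. ∎

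### A.3 Asymptotic equivalence to Gaussian sites

*Proof of Theorem 2.* W.h.p., (3) holds, $\max_i\delta_i\le\kappa$, $\max_i\|\tau_i\|\le\kappa/2$, and $\hat\theta+u/\sqrt n\in B_n$ for all $\|u\|\le\log n$. We work on this event.

If $\|u\|\le\log n$, Taylor's theorem gives $|\log R_i(u)|\le\delta_i\|u\|^2$. By convexity of the exponential,
$$|R_i(u)-1|\le e^{\delta_i\|u\|^2}-1\le(\delta_i/\kappa)\,e^{\kappa\|u\|^2}.$$

If $\|u\|>\log n$, the bounds $w_i\le C$ and $w_i(\hat\theta)\ge1/(2n)$ give $0\le R_i(u)\le Cn\,e^{\kappa\|u\|^2/2}$. For large $n$, therefore,
$$e^{-\kappa\|u\|^2}|R_i(u)-1|\le Cn\,e^{-\kappa(\log n)^2/2}\le n^{-2}.$$

Thus $\epsilon_i\le\delta_i/\kappa+n^{-2}$. Sum over $i$ and apply (4). ∎

### A.4 Algorithmic convergence

For $L\ge1$, let $\mathcal K_L$ be the compact convex set $\{(b,P):\|b\|\le L,\ L^{-1}I\preceq P\preceq LI\}$.

**Lemma 2.** *For each $L$ there are $\kappa,\epsilon_*,C_*>0$ with the following property. If $\zeta\in\mathcal K_L$, $\epsilon\le\epsilon_*$, and $R\ge0$ satisfies $|R(u)-1|\le\epsilon e^{\kappa\|u\|^2}$ for all $u$, then*
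$$\|\Pi(g_\zeta R)-\zeta\|\le C_*\epsilon.$$

*Proof.* Take $\kappa=1/(4L)$, and put $T(f)=\int(1,u,uu^\top)f(u)\,du$. Then
$$\|T(g_\zeta R)-T(g_\zeta)\|\le C\epsilon\int(1+\|u\|^2)\,e^{L\|u\|-\|u\|^2/(4L)}\,du\le C\epsilon.$$
Now $\Pi(f)$ is a smooth function of $T(f)$ on the open set of moments with positive mass and positive definite covariance. The points $T(g_\zeta)$, $\zeta\in\mathcal K_L$, form a compact subset of that set. The smooth function therefore has bounded derivative within some fixed distance of them. Since $\Pi(g_\zeta)=\zeta$, the mean value inequality gives the claim. ∎

*Proof of Theorem 3.* Put $e_i^t=\eta_i^t-\tau_i$ and $\zeta_i^t=\tau+\sum_{j\ne i}e_j^t$. The cavity times the $i$-th site is proportional to $g_{\zeta_i^t}R_i$, and $\eta^t=\zeta_i^t+e_i^t$. So (2) becomes
$$e_i^{t+1}=(1-\alpha)e_i^t+\alpha\big\{\Pi(g_{\zeta_i^t}R_i)-\zeta_i^t\big\}.\tag{12}$$

Fix $\beta>0$. By admissibility and (6), $\zeta_i^0=\eta^0-\eta_i^0+\tau_i=\eta^0+o_p(1)$ uniformly in $i$. Hence there is $L\ge1$ such that, for large $n$, with probability at least $1-\beta$, the point $\tau$ and all the $\zeta_i^0$ lie in $\mathcal K_L$. Take $\kappa,\epsilon_*,C_*$ from Lemma 2 for $\mathcal K_{2L}$. By Theorem 2, w.h.p.,
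$$\sum_i\epsilon_i\le\min\{\epsilon_*,\ 1/(2LC_*)\}.$$

Write $\rho_t=(1-\alpha)^t$, with $\rho_0=1$. On the intersection of the two events, we show by induction that
$$\|e_i^t-\rho_te_i^0\|\le C_*\epsilon_i\quad\text{for all }i\text{ and }t.\tag{13}$$
This is trivial for $t=0$. If it holds at time $t$, then $\zeta_i^t$ is within $1/(2L)$ of $(1-\rho_t)\tau+\rho_t\zeta_i^0\in\mathcal K_L$. Thus $\zeta_i^t\in\mathcal K_{2L}$. By Lemma 2, the term in braces in (12) is well defined and has norm at most $C_*\epsilon_i$. This gives (13) at time $t+1$.

Sum (13) over $i$ and use Theorem 2. Since $\beta$ was arbitrary, the theorem follows. ∎

### A.5 Expectation-propagation Bernstein–von Mises theorem

*Proof of Theorem 4.* Total variation is unchanged by passing to the coordinate $u$.

**Step 1: the initialization.** Condition (8) gives
$$\max_i\|\eta_i^0-\tau_i\|\le n^{-1}+\tfrac12n^{-2}\|\psi''(\hat\theta)\|=O_p(n^{-1}).$$
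By (6), $\max_i\|\eta_i^0\|=o_p(1)$ and $\eta^0=O_p(1)$. So (7) and (8) imply admissibility. Condition (8) also gives $\|n^{-1}Q^0-V\|\le\frac12\|V\|+o_p(1)$, which proves the last sentence of the theorem.

**Step 2: the approximation.** By Theorem 3 and (6), $\eta^t=(0,V)+o_p(1)$ uniformly over the stated range of $t$. Likewise $\eta_0^t=o_p(1)$, so omitting the prior site does not change the limit. A nondegenerate Gaussian law is continuous in total variation as a function of its parameters, by Scheffé's lemma. Hence the EPEL laws converge in probability to $\mathcal N(0,V^{-1})$, uniformly in $t$.

**Step 3: the posterior.** The posterior density of $u$ is proportional to
$$f_n(u)=\exp\{\psi(\hat\theta)-\psi(\hat\theta+u/\sqrt n)\}.$$
By $\psi'(\hat\theta)=0$, (4) and Taylor's theorem, $f_n\to g_{(0,V)}$ in probability, uniformly on bounded sets. By Lemma 1 and $\psi(\hat\theta)\le\psi(\theta^\star)$, we have $f_n(u)\le O_p(1)\,e^{-c\|u\|}$ uniformly on $\mathbb R^p$. Splitting the integral at a large fixed radius gives
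$$\int|f_n-g_{(0,V)}|\,du=o_p(1).$$
After normalization, the posterior of $u$ also converges to $\mathcal N(0,V^{-1})$ in total variation, in probability. The triangle inequality completes the proof. ∎

## B Further comments on the initialization

This section is not used in the proof of Theorem 4. The example starts EP at a fixed distance from the mode. There it follows Newton's method, as described by Dehaene and Barthelmé (2018), and does not arrive in finitely many steps. An improper iterate, should one occur, is assigned distance $1$.

*Proof of Proposition 1.*

**Step 1: the model.** For $s>0$, let $\theta=(x,y)$ and $\Theta=\{|x|\le\frac12,\ |sy|\le\frac12\}$, with a uniform prior and $\theta^\star=0$. Put
$$(p_1,p_2,p_3)(\theta)=\Big(\frac{1+x}2,\ \frac{(1-x)(1+sy)}4,\ \frac{(1-x)(1-sy)}4\Big).$$
Let $z=k$ with probability $p_k(0)$, and take
$$h(z,\theta)=\big(\mathbf 1\{z=1\}-p_1(\theta),\ \mathbf 1\{z=2\}-p_2(\theta)\big)^\top.$$
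W.h.p. all three cell counts $N_k$ are positive, and then $w_i(\theta)=p_{z_i}(\theta)/N_{z_i}$ on $\Theta$.

For every $\theta$, the three values of $h$ form a triangle with $0$ in its interior, which is NYB's condition (II). The function $n^{-1}\log\{\mathrm{EL}(\theta)/\mathrm{EL}(0)\}$ converges uniformly to $\sum_kp_k(0)\log\{p_k(\theta)/p_k(0)\}$. This limit is continuous and negative for $\theta\ne0$, which gives (VI). The other conditions hold because $h$ is polynomial in $\theta$, the prior is constant, and $S$ and $D$ are invertible.

Differentiating $\psi$ gives $V=\operatorname{diag}(1,s^2/2)$. Choose $s$ so that $\|V\|=\omega$. Since $\omega>2$, the smallest eigenvalue is $1$.

**Step 2: the initialization.** For $i\ge1$, the matrix $\phi_i''(\hat\theta)$ is diagonal, and its first entry is $1+o_p(1)$ uniformly in $i$. Obtain $Q_i^0$ by replacing that entry with $4n^{-1/2}$, and set
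$$r_i^0=Q_i^0\hat\theta-\phi_i'(\hat\theta)+n^{-1/2}(1,0)^\top.$$
For the prior site, set $Q_0^0=\operatorname{diag}\big(0,\|\psi''(\hat\theta)\|/(2n)\big)$ and $r_0^0=Q_0^0\hat\theta$.

The first part of (8) holds with equality. W.h.p. so does the second, because $\omega/2>1$ places its maximum at $i=0$. The matrix $Q^0$ and all initial cavity precisions are diagonal, w.h.p. with positive diagonal entries.

**Step 3: the iterates.** The sites and their initial approximations factorize over $x$ and $y$, so the two coordinates evolve separately. The $x$-factor of site $i$ is $(1+\sigma_ix)\mathbf 1\{|x|\le\frac12\}$. Here $\sigma_0=0$, and for $i\ge1$ we have $\sigma_i=1$ if $z_i=1$ and $\sigma_i=-1$ otherwise.

Suppose that w.h.p. the $x$-cavities have precisions $\beta_i\ge\sqrt n$, and that their means satisfy $\mu_i=\mu+o_p(1)$ uniformly in $i$, for a constant $\mu\in(0,\frac14]$. This holds initially with $\mu=\frac14$. Indeed, the total $x$-precision is $4\sqrt n$, the total $x$-shift is $4\sqrt n\,\hat x+\sqrt n$, and the individual site parameters are bounded.

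Put $v_i=\sigma_i/(1+\sigma_i\mu_i)$. The tilted density is proportional to the cavity times $1+v_i(x-\mu_i)$ on $|x|\le\frac12$. Up to truncation errors $O(e^{-c\beta_i})$, its mean and variance are
$$\mu_i+v_i/\beta_i\qquad\text{and}\qquad1/\beta_i-v_i^2/\beta_i^2.$$
The updated site therefore has precision $v_i^2+O(1/\beta_i)$ and shift $v_i+v_i^2\mu_i+O(1/\beta_i)$.

Each sign of $\sigma_i$ has limiting frequency $\frac12$. Summing over sites, the new total precision divided by $n$ tends to $(1+\mu^2)/(1-\mu^2)^2$, and the new mean tends to
$$J(\mu)=\frac{2\mu^3}{1+\mu^2}\in\big(0,\tfrac14\big].$$
The site parameters remain bounded, so the new cavities satisfy the same supposition with $J(\mu)$ in place of $\mu$.

By induction, after any fixed number $t$ of cycles, the $x$-marginal of EPEL concentrates at the $t$-th iterate $J^t(\frac14)>0$, with or without the prior site. The posterior concentrates at $x=0$ by Step 3 of Section A.5. Their total variation distance therefore tends to $1$. ∎
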